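# Self-organized Polygon Formation Control with Linear Settling Time and Unknown Group Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a ring of $N$ synchronous robots that must form a polygon. Only the vertex robots know the desired sides, and the others steer toward the midpoint of their two neighbors. Yang, Xiao, Lyu, Zhou and Fang proposed a solution that first estimates the number of robots on each side. If the most populated side has $n$ edges, their theorem asks for a gain of order $n^{-2}$, and we show that their law needs $\Omega(n^2\log(1/\varepsilon))$ steps for accuracy $\varepsilon$ at any constant gain. We keep their midpoint rule, fix its normalized gain at $1/2$, halve the feedback of the vertex robots, and hold still the successor of a vertex robot instead of the vertex robot itself. Every closed-loop eigenvalue then equals $1/2$, for every group size. We add an estimator that runs during the motion, using a step counter and an orientation common to the vertex robots. With exact sensing and no speed limit, accuracy $\varepsilon$ is reached from any initial configuration in $O(N+\log(D/\varepsilon))$ steps, where $D$ bounds the initial data. No messages and no bound on $N$ are used. The linear dependence on $N$ is optimal for nearest-neighbor laws based on relative measurements. If all non-vertex robots follow the midpoint rule, no vertex law avoids quadratic time on equally populated sides.

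**Index Terms**—Formation control, distributed estimation, convergence time, wave absorption.

## I. INTRODUCTION

A large robot team is easiest to deploy when few of its members need instructions. Polygon formation on a ring is a basic example [1], [2]. A few *vertex robots* are told the sides of the polygon, and the remaining robots apply one symmetric rule that contains nothing about the target.

Symmetric local rules tend to be slow. Moving to the midpoint of two neighbors straightens a chain of $n$ robots in a time quadratic in $n$, up to logarithmic factors [3], [4]. The faster schemes known to us give the ordinary robots more to do or to know. The Hopper strategy [5] lets robots leave the chain and reaches a constant-factor approximation of its length. The linear-time method of [6] uses identifiers and messages. Olshevsky's protocol [7] contracts by a factor $1-\Theta(1/U)$ per step, where every agent knows a bound $U$ on the group size. Hao and Barooah [8] obtain a size-independent stability margin by having every agent weight its front and rear neighbors differently.

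Wave-based control [9] acts only at the ends of a chain. Martinec, Herman, Hurák and Šebek [10] used it to absorb the waves in a symmetric vehicle platoon. Their wave transfer function is irrational and is approximated by a finite filter, and the desired spacing is given to the controller.

In polygon formation the spacing is not given, because it depends on the unknown number of robots on a side. Yang et al. [1] estimate this number on isolated chains, as a limit in time, and then switch to a formation law. Their main result [1, Theorem 5] asserts convergence when the numbers are known and

$$\alpha\Delta t<\frac{1-\cos^2(\pi/(n+1))}{3-\cos^2(\pi/(n+1))},\tag{1}$$

where $\alpha$ is the gain and $\Delta t$ the sampling interval. Thus the gain itself requires a bound on $n$. We know of no later improvement of this theorem.

This paper keeps the midpoint rule of [1] and proves the following.

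1. With $\alpha\Delta t=1/2$, a halved vertex law and the stationary robot moved by one place, all closed-loop eigenvalues equal $1/2$ (Theorem 1).
2. Vertex robots that share a step counter and an orientation can count their sides exactly while the whole ring moves (Theorem 2). With exact sensing, the polygon is formed in $O(N+\log(D/\varepsilon))$ steps without any knowledge of sizes. Small bounded disturbances are tolerated at the cost of a residual error (Theorem 3, the main result).
3. We determine the exact stability region of the law of [1], and show that it is slow at every gain (Theorem 4).
4. Changing the vertex laws alone cannot remove the quadratic time (Theorem 5). The order $N$ is optimal for local laws, and the rate $1/2$ is asymptotically optimal for fixed linear vertex laws (Theorem 6).

The idea of absorbing waves comes from [9], [10], and an end robot that follows a virtual neighbor appears in [4]. Counting robots from the response to an excitation is due to [1]. Our additions are an exact factorization of the midpoint rule, which makes the absorber a static law, and a staggered pulse that separates the sides without cutting the ring at each vertex.

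Section II states the problem. Section III gives the controller and the estimator, and Section IV proves the main theorem. Section V contains comparisons and lower bounds, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

For $w\in\mathbb R^2$, $\|w\|$ is the Euclidean norm. For a stack of planar vectors, it is the largest norm of a component. Scalar matrices act on stacks componentwise, and $\|M\|$ is the largest absolute row sum of $M$. A unit of length is fixed throughout.

Let $Z_k$ be the number of heads in $k$ fair coin tosses. Markov's inequality for $3^{-Z_k}$ gives, for integers $h\ge1$,

$$\Pr(Z_k<h)\le 3^{h-1}(2/3)^k.\tag{2}$$

### B. Graph theory

Robots $0,\dots,N-1$ form a ring in which $j$ senses $j-1$ and $j+1$ modulo $N$. The labels serve only the analysis. There are $m$ vertex robots, with $3\le m<N$. We choose the labels so that they are

$$1\le s_1<\dots<s_m=N-1 .$$

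Thus robot $0$ is a non-vertex robot that succeeds a vertex robot. Put $S=\{s_1,\dots,s_m\}$ and $s_0=-1$. Side $i$ has $n_i=s_i-s_{i-1}$ edges, and $n=\max_i n_i<N$.

The robots other than $0$ split into the *chains* $C_1=\{1,\dots,s_1\}$ and $C_i=\{s_{i-1}+1,\dots,s_i\}$, $i\ge2$. Their sizes are $d_1=n_1-1$ and $d_i=n_i$ for $i\ge2$.

### C. Polygon formation

The desired sides $r_1^*,\dots,r_m^*\in\mathbb R^2$ sum to zero. Let $l_i^*=r_i^*/n_i$ and $R=\max_i\|r_i^*\|$. The desired configuration $q^*$ is defined up to translation by

$$q_j^*-q_{j-1}^*=l_i^*,\qquad s_{i-1}<j\le s_i .$$

The shape error is $E(k)=\min_{c\in\mathbb R^2}\max_j\|q_j(k)-q_j^*-c\|$.

### D. Problem formulation

As in [1], the robots move synchronously according to

$$q_j(k+1)=q_j(k)+\Delta t\,v_j(k),$$

without speed limits or collision constraints. A *follower* is a robot that uses the midpoint rule

$$v_j(k+1)=\frac\alpha2\big(q_{j+1}(k)+q_{j-1}(k)-2q_j(k)\big)+\frac{v_{j+1}(k+1-\sigma)+v_{j-1}(k+1-\sigma)}2,\tag{3}$$

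where $\sigma\in\{1,2\}$ is constant. We write $\delta=\alpha\Delta t$.

In our notation, the law of [1] makes every non-vertex robot a follower, holds $s_m$ still, and sets

$$v_{s_i}(k+1)=\alpha\big(q_{s_i-1}(k)-q_{s_i}(k)+l_i^*\big)+v_{s_i-1}(k+1-\sigma),\quad i<m.\tag{4}$$

Our goal is to make $E(k)$ small quickly when vertex robot $s_i$ knows $r_i^*$ but not $n_i$, $N$, $m$ or its own label. Each vertex robot knows which neighbor is its predecessor and records its own displacement exactly. The vertex robots share an orientation and the unit of length, and they start counting steps at the same time.

## III. DISTRIBUTED ESTIMATION

### A. The controller and its response

We take $\sigma=1$ and $\delta=1/2$, and use

$$\begin{aligned}
&v_0(k)=0,\\
&v_j(k+1)\ \text{given by (3)},\qquad j\notin S\cup\{0\},\\
&v_{s_i}(k+1)=\frac\alpha2\big(q_{s_i-1}(k)-q_{s_i}(k)+l_i(k)\big)+\frac{v_{s_i-1}(k)}2,\qquad 1\le i\le m .
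\end{aligned}\tag{5}$$

Here $l_i(k)$ is a spacing command chosen by $s_i$. To model errors in sensing the neighbors, we add $\xi_j(k)/(2\Delta t)$ to the velocity update of each robot $j\ge1$, where $\|\xi_j(k)\|\le\nu$. Exact sensing means $\nu=0$.

For $1\le j<N$, introduce the auxiliary variables

$$y_j=q_j-q_0,\qquad b_j=q_j-q_{j-1}+2\Delta t\,v_j,$$

and put $y_0=0$. Write $w_j=q_j-q_{j-1}$ and $u_j=\Delta t\,v_j$, so that $b_j=w_j+2u_j$. For a follower, with the right-hand sides taken at time $k$,

$$w_j(k+1)=w_j+u_j-u_{j-1},\qquad 2u_j(k+1)=\tfrac12(w_{j+1}-w_j)+u_{j+1}+u_{j-1}+\xi_j .$$

The same equations hold for $j=s_i$, with $w_{j+1}$ replaced by $l_i$ and $u_{j+1}$ by $0$. When they are added, $u_{j-1}$ cancels. Using also $u_j=(b_j-y_j+y_{j-1})/2$, we obtain

$$\begin{aligned}
y_j(k+1)&=\tfrac12\big(y_j(k)+y_{j-1}(k)+b_j(k)\big),\\
b_j(k+1)&=\tfrac12\big(b_j(k)+b_{j+1}(k)\big)+\xi_j(k),\qquad j\notin S,\\
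b_{s_i}(k+1)&=\tfrac12\big(b_{s_i}(k)+l_i(k)\big)+\xi_{s_i}(k).
\end{aligned}\tag{6}$$

Spacings therefore travel backward from each vertex robot, positions travel forward from robot $0$, and no loop remains.

The state $x=(y,b)$ determines all relative positions and all velocities. Its state matrix is

$$A=\tfrac12(I+K),\qquad K=\begin{bmatrix}L&I\\0&U\end{bmatrix}.$$

Here $(Ly)_j=y_{j-1}$, while $(Ub)_j=b_{j+1}$ for $j\notin S$ and $(Ub)_j=0$ for $j\in S$.

For a constant command $l=(l_1,\dots,l_m)$ and $\nu=0$, system (6) has the equilibrium $X(l)$ given by $b_j=l_i$ on $C_i$ and $y_j=b_1+\dots+b_j$. The map $X$ is linear, and $\|X(l)\|\le N\|l\|$.

The state $x^*=X(l^*)$ is the desired polygon at rest. Indeed, its only unprescribed edge is $q_0-q_{N-1}=-\sum_i d_il_i^*=l_1^*$. Hence $E(k)\le\|x(k)-x^*\|$.

**Theorem 1.** *System (6) has the following properties.*

*(a) Every eigenvalue of $A$ equals $1/2$, and*

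$$\|A^k\|\le N\Pr(Z_k<N+n)\le N\min\{1,\,9^N(2/3)^k\}.\tag{7}$$

*(b) If $x(0)=0$ and $\|l(k)\|\le\lambda$ for all $k$, then $\|x(k)\|\le N\lambda+N^2\nu$ for all $k$.*

*(c) The variable $y_{s_i}$ does not depend on $l_{i+1},\dots,l_m$. Its zero-state response to a unit step in $l_i$, after $t$ steps, is $\Phi_{d_i}(t)$, where*

$$\Phi_d(t)=\sum_{a=1}^{d}\Pr(Z_t\ge2a).$$

*Moreover, $\Phi_d(t)\le d$, and $\Phi_d(12h)>h+3/4$ for all integers $1\le h<d$.*

*Proof:* (a) We have $L^{N-1}=0$, $U^n=0$ and

$$K^t=\begin{bmatrix}L^t&\sum_{a+c=t-1}L^aU^c\\0&U^t\end{bmatrix}.$$

Thus $K^t=0$ for $t\ge N+n$, so $A$ has the single eigenvalue $1/2$. The sum has at most $n$ nonzero terms, each of norm at most $1$. Hence $\|K^t\|\le n+1\le N$. Now (7) follows from $A^k=\sum_t\Pr(Z_k=t)K^t$ and (2).

(b) For $j\in C_i$ put $\beta_j=\lambda+2(s_i-j+1)\nu$. By (6), the inequalities $\|b_j\|\le\beta_j$ and $\|y_j\|\le\beta_1+\dots+\beta_j$ pass from time $k$ to time $k+1$. Finally,

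$$\sum_j\beta_j=(N-1)\lambda+\nu\sum_i d_i(d_i+1)\le N\lambda+N^2\nu .$$

(c) The first claim is visible in (6). Let $G=1/(2z-1)$, where $z$ is the forward shift. If $l_i$ is the only input, then $y_j=0$ before $C_i$, and

$$b_{s_i-a}=G^{a+1}l_i\quad(0\le a<d_i),\qquad y_j=G(y_{j-1}+b_j).$$

Therefore $y_{s_i}=\sum_{a=1}^{d_i}G^{2a}l_i$. The step response $f_h$ of $G^h$ satisfies $f_0=1$ and, for $h\ge1$,

$$f_h(0)=0,\qquad f_h(t+1)=\tfrac12\big(f_h(t)+f_{h-1}(t)\big).$$

So $f_h(t)=\Pr(Z_t\ge h)$, which gives the formula and the bound $\Phi_d\le d$.

For $1\le h<d$, keep the first $h+1$ terms and apply (2). Since $9(2/3)^{12}<0.07$,

$$h+1-\Phi_d(12h)\le(2/3)^{12h}\sum_{a=1}^{h+1}3^{2a-1}<\frac{27}8\big(9(2/3)^{12}\big)^h<\frac14 .\qquad\square$$

**Remark 1.** In the terminology of [10], the wave transfer function of (3) with $\sigma=1$ solves $G+G^{-1}=2(z^2-z+\delta)/(z-1+\delta)$. For $\delta=1/2$ it is the rational function $1/(2z-1)$. This is why exact absorption needs no filter.

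**Remark 2.** The value $\delta=1/2$ is needed for (6), but not for stability. With constant commands, the loop (5) is Schur stable for every $0<\delta<1$ and every group size. See Appendix D.

### B. Estimation from a staggered pulse

When all vertex robots raise their commands by the same vector, $s_i$ moves by $s_i$ times that vector and so learns its label. The labels then schedule the end of the pulse, with larger labels first. By Theorem 1(c), each vertex robot gets an interval in which it sees only its own chain.

Fix a common unit vector $e$ and a floor $\eta\in[0,1]$ for the pulse amplitude. Time is divided into epochs $p=0,1,\dots$ by the standard doubling device. Put

$$T_p=2^p,\qquad k_p=3(2^p-1),\qquad \eta_p=\max\{\eta,(3/4)^{T_p}\}.$$

Epoch $p$ is the interval $[k_p,k_{p+1})$. Within it, write $t_a=k_p+aT_p$ for $a=1,2,3$.

Robot $s_i$ holds a positive integer $\hat n_i$, initially $1$. In epoch $p$ it puts $\hat l_i=r_i^*/\hat n_i$ and acts as follows.

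1. For $k_p\le k<t_1$, use $l_i(k)=\hat l_i$.
2. From $t_1$ on, use $l_i(k)=\hat l_i+\eta_pe$. At time $t_2$, let $\hat s_i$ be an integer nearest to $e^T\big(q_{s_i}(t_2)-q_{s_i}(t_1)\big)/\eta_p$.
3. If $1\le\hat s_i\le T_p/12$, put $\tau_i=t_3-12\hat s_i$. Otherwise put $\tau_i=t_2$ and skip step 4. For $\tau_i\le k<t_3$, use $l_i(k)=\hat l_i$ again.
4. Find the least $h\in\{1,\dots,\hat s_i\}$ such that
$$e^T\big(q_{s_i}(\tau_i)-q_{s_i}(\tau_i+12h)\big)<(h+\tfrac12)\eta_p.\tag{8}$$
At time $t_3$, set $\hat n_i=h$ if $h<\hat s_i$, and $\hat n_i=h+1$ if $h=\hat s_i$. If there is no such $h$, keep $\hat n_i$.

All vertex robots run the same program, and each stores a constant number of scalars. Define

$$D_0=\|x(0)-x^*\|,\qquad D=1+R+D_0,\qquad T_*=\frac{\ln(40N^2\,9^ND)}{\ln(9/8)}.$$

Then $T_*=O(N+\log D)$. These quantities are not known to the robots.

**Theorem 2.** *Under (5) and steps 1–4, suppose that $\nu\le\eta/(20N^2)$. For any initial state, every epoch with $T_p\ge T_*$ ends with $\hat n_i=n_i$ for all $i$. In particular, all estimates are exact for all $k\ge12T_*$.*

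*Proof:* Let $x^0$ solve (6) with the same initial state and the same realized commands as $x$, but without disturbances. By Theorem 1(b),

$$\|x(k)-x^0(k)\|\le N^2\nu\le\eta/20.\tag{9}$$

Every command $l$ that the algorithm can use satisfies $\|l-l^*\|\le R+1$. Apply Theorem 1(a) and (b) to $x^0-x^*$. For every $k$ and every such $l$, this gives

$$\|x^0(k)-x^*\|\le ND,\qquad \|x^0(k)-X(l)\|\le2ND.\tag{10}$$

Fix an epoch with $T_p\ge T_*$. Then $T_p\ge12N$, because $\ln9/\ln(9/8)>12$. By (7), whenever $t\ge T_p$ and $\|w\|\le2ND$,

$$\|A^tw\|\le2N^2\,9^ND\,(8/9)^{T_p}(3/4)^{T_p}\le\eta_p/20.\tag{11}$$

Let $l^+$ be the command with components $\hat l_i+\eta_pe$. By (9)–(11), $x(t_1)$ is within $\eta_p/10$ of $X(\hat l)$, and $x(t_2)$ is within $\eta_p/10$ of $X(l^+)$. The $y_{s_i}$-components of these equilibria differ by $s_i\eta_pe$. The number rounded in step 2 is therefore within $1/5$ of $s_i$. Hence $\hat s_i=s_i\le T_p/12$ and $\tau_i=t_3-12s_i$ for every $i$.

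For $t_2\le k\le t_3$, superposition gives

$$x^0(k)=X(l^+)+A^{k-t_1}\big(x^0(t_1)-X(l^+)\big)-\eta_p\,\zeta(k)\,e .$$

Here $\zeta$ is the scalar zero-state response to unit steps applied to the inputs $l_1,\dots,l_m$ at the times $\tau_1,\dots,\tau_m$. By (10) and (11), the middle term has norm at most $\eta_p/20$.

The steps with index greater than $i$ never affect $y_{s_i}$. Those with smaller index begin no earlier than $\tau_{i-1}=\tau_i+12d_i$. Thus, for $\tau_i\le k\le\tau_i+12d_i$, the $y_{s_i}$-component of $\zeta(k)$ is $\Phi_{d_i}(k-\tau_i)$.

Together with (9), this shows that for $1\le h\le d_i$ the left side of (8) is within $\eta_p/5$ of $\eta_p\Phi_{d_i}(12h)$. By Theorem 1(c), test (8) fails for $h<d_i$ and succeeds for $h=d_i$. Since $d_1=s_1$, and $d_i<s_i$ for $i\ge2$, step 4 returns $n_i$ in both cases.

Finally, let $p_0$ be the first epoch with $T_p\ge T_*$. Then $T_{p_0}<2T_*$, so this epoch ends at $k_{p_0+1}<6T_{p_0}<12T_*$. $\square$

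**Remark 3.** The estimator does not halt, and a robot does not learn when its estimate has become correct. For $\eta=0$ the pulses shrink to zero, so they do not prevent convergence.

## IV. FORMATION CONTROL BASED ON ESTIMATION

The controller (5) serves both estimation and formation. Part (a) below has the hypothesis of [1, Theorem 5] that the $n_i$ are known. Part (b) removes it.

**Theorem 3.** *Let the robots use (5) with $\alpha\Delta t=1/2$, from arbitrary initial positions and arbitrary initial velocities of robots $1,\dots,N-1$.*

*(a) Suppose that $l_i(k)=l_i^*$ for all $i$ and $k$. Put $H=N+n$, and for $0<\varepsilon\le D_0$ put $\Lambda=\ln(ND_0/\varepsilon)$. Then*

$$\|x(k)-x^*\|\le\varepsilon+N^2\nu\qquad\text{for all }k\ge2H+2\sqrt{H\Lambda}+2\Lambda .$$

*(b) Suppose that the commands come from steps 1–4 and that $\nu\le\eta/(20N^2)$. Then $\|x(k)-x^*\|\le ND+1/20$ at all times, and*

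$$\|x(k)-x^*\|\le2N\max\{\eta,\,(3/4)^{k/12}\}\qquad\text{for all }k\ge24T_*.\tag{12}$$

*In particular, if $\nu=\eta=0$, the robots converge to the desired polygon at rest. For $0<\varepsilon\le1$, they satisfy $E(k)\le\varepsilon$ at all times after*

$$O\big(N+\log(D/\varepsilon)\big)$$

*steps, with an absolute implied constant.*

*Proof:* (a) By Theorem 1,

$$\|x(k)-x^*\|\le ND_0\Pr(Z_k<H)+N^2\nu .$$

For $k\ge2H$, Hoeffding's inequality [12] gives $\Pr(Z_k<H)\le\exp\big(-(k-2H)^2/(2k)\big)$. Put $w=k-2H$. The assumption on $k$ gives $w(w-2\Lambda)\ge4H\Lambda$, that is, $w^2\ge2k\Lambda$. The probability is therefore at most $\exp(-\Lambda)=\varepsilon/(ND_0)$.

(b) The uniform bound follows from (9) and (10).

Let $k\ge24T_*$ lie in epoch $p$. Since $k_{p_0+2}<12T_{p_0}<24T_*$, we have $p\ge p_0+2$. By Theorem 2, the estimates are exact throughout epochs $p-1$ and $p$. During these epochs the commands are thus within $\eta_{p-1}$ of $l^*$.

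Restart (6) at time $k_{p-1}$. The free response of $x^0-x^*$ is bounded by (10) and (11), applied to epoch $p-1$. The forced response is bounded by Theorem 1(b). Adding (9), we get

$$\|x(k)-x^*\|\le\frac{\eta_{p-1}}{20}+N\eta_{p-1}+\frac\eta{20}\le2N\eta_{p-1}.$$

Since $k<k_{p+1}<12T_{p-1}$, we have $\eta_{p-1}\le\max\{\eta,(3/4)^{k/12}\}$. This proves (12).

For $\eta=0$, the right side of (12) is at most $\varepsilon$ once $k\ge12\ln(2N/\varepsilon)/\ln(4/3)$. Together with $T_*=O(N+\log D)$, this proves the last claim. $\square$

The constants in part (b) are large and have not been optimized. Its advantage in speed is asymptotic in the group size.

## V. COMPARISONS AND LOWER BOUNDS

### A. The law of Yang et al.

Put

$$\mu_*=\max\Big\{\cos\frac{\pi}{2n_1},\dots,\cos\frac{\pi}{2n_{m-1}},\ \cos\frac\pi{n_m}\Big\}.$$

**Theorem 4.** *Consider the law (3)–(4) with $s_m$ at rest and $\delta>0$. It converges to the desired polygon from every initial state if and only if*

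$$\delta<1\quad(\sigma=1),\qquad\qquad \delta<1-\mu_*\quad(\sigma=2).$$

*For every $\delta>0$, its spectral radius is at least $\mu_*^{1/(\sigma+1)}$.*

The proof is in Appendix A.

For $\sigma=1$, the size restriction (1) is therefore unnecessary. For $\sigma=2$, it is insufficient, so that case of [1, Theorem 5] needs correction. If every $n_i=3$, then (1) allows $\delta=0.15$, whereas stability requires $\delta<1-\sqrt3/2\approx0.134$.

Since $\mu_*\ge\cos(\pi/n)$, the slowest mode needs $\Omega(n^2\log(1/\varepsilon))$ steps to shrink by a factor $\varepsilon$, whatever the gain.

As an example, take the hexagon of [1], with $N=120$ and all $n_i=20$ known. Under (3)–(4), the slowest mode needs more than $4400$ steps to shrink by a factor of $1000$. Under (5) with exact sensing, Theorem 3(a) guarantees this reduction of $\|x-x^*\|$ within $385$ steps. Both numbers come from the formulas above and not from simulation.

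### B. Why one non-vertex robot must behave differently

Our law exempts robot $0$ from the midpoint rule. Some such exemption is necessary.

**Theorem 5.** *Let every non-vertex robot use (3), with any constant $\delta>0$ and $\sigma\in\{1,2\}$. Suppose that $g=\gcd(n_1,\dots,n_m)\ge5$. There is an initial state with $E(0)\le1$ such that, for every possible motion of the vertex robots,*

$$E(k)\ge\tfrac12\big(\cos(2\pi/g)\big)^{k/(\sigma+1)}\qquad(k\ge0).$$

The proof is in Appendix B. It adapts the divisibility obstruction to reachability on cycles found by Parlangeli and Notarstefano [11]. For equally populated sides, even a centralized controller of the vertex robots needs $\Omega(n^2\log(1/\varepsilon))$ steps.

### C. Optimality

**Theorem 6.** *(a) Consider any deterministic law in which each robot updates its state from its own state and those of its two neighbors, with positions entering only through differences. Memory, messages and knowledge of all $n_i$ are allowed. For each $k<\lfloor N/2\rfloor/2$, there is an initial state at rest, with every robot within distance $1$ of its place in $q^*$, for which $E(k)\ge1/4$.*

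*(b) Let one robot be stationary, and let $F$ robots use (3) with $\sigma=1$ and any gain. Let a fixed number of further robots use fixed finite-dimensional linear time-invariant laws. Then the closed-loop spectral radius is at least $1/2-O(1/F)$.*

The proof is in Appendix C. Part (a) shows that the order $N$ in Theorem 3 is optimal. Part (b) shows that the eigenvalue $1/2$ in Theorem 1 is asymptotically optimal in its class. We do not claim that the logarithmic term is necessary for arbitrary laws.

## VI. CONCLUSION

At the gain $\alpha\Delta t=1/2$, the midpoint rule of [1] splits into two one-way averaging processes. With a halved vertex law and one stationary non-vertex robot, the closed loop has spectral radius $1/2$ at every size. Synchronized vertex robots can count their sides during the motion, and with exact sensing the polygon forms in a number of steps linear in $N$. It remains open whether the same bound holds without a common step counter, and how it changes under speed limits and collision avoidance.

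## APPENDIX

We use Jury's criteria [13] for real monic polynomials $\chi$.

- The polynomial $z^2+a_1z+a_0$ has all roots in the open unit disk if and only if $\chi(1)>0$, $\chi(-1)>0$ and $a_0<1$.
- The polynomial $z^3+a_2z^2+a_1z+a_0$ has this property if and only if $\chi(1)>0$, $\chi(-1)<0$, $|a_0|<1$ and $|a_1-a_0a_2|<1-a_0^2$.

### A. Proof of Theorem 4

Translate $q^*$ so that it agrees with the stationary robot, and put $\tilde q=q-q^*$. The moving robots $0,\dots,N-2$ satisfy

$$\tilde q(k+1)=\tilde q(k)+u(k),\qquad u(k+1)=\delta(P-I)\tilde q(k)+Pu(k+1-\sigma).$$

In $P$, the row of a follower averages its two neighbors, and the row of a vertex robot selects its predecessor. The stationary robot contributes zero.

The matrix $P$ is block lower triangular, with one block for each side. The blocks have eigenvectors $(\sin j\theta)_j$ and eigenvalues $\cos\theta$, where

$$\theta=\frac{(2a-1)\pi}{2n_i}\quad(1\le a\le n_i,\ i<m),\qquad \theta=\frac{a\pi}{n_m}\quad(1\le a<n_m,\ i=m).$$

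The spectrum of $P$ thus lies in $(-1,1)$, is symmetric about $0$, and has largest element $\mu_*$. Triangularizing $P$ shows that the closed-loop eigenvalues are the roots of

$$\chi_\mu(z)=(z-1)(z^\sigma-\mu)+\delta(1-\mu)z^{\sigma-1},\tag{13}$$

as $\mu$ ranges over this spectrum. In both cases $\chi_\mu(1)=\delta(1-\mu)>0$.

For $\sigma=1$, we have $\chi_\mu(-1)=2(1+\mu)+\delta(1-\mu)>0$ and $a_0=\mu+\delta(1-\mu)$. Stability is therefore equivalent to $\delta<1$.

For $\sigma=2$, we have $\chi_\mu(-1)=-(2+\delta)(1-\mu)<0$, $a_0=\mu$ and $a_1-a_0a_2=\delta(1-\mu)$. Stability is therefore equivalent to $\delta<1+\mu$ for every $\mu$, that is, to $\delta<1-\mu_*$.

For $0\le\mu<1$, the constant term of (13) is at least $\mu$ in both cases. Hence some root has modulus at least $\mu^{1/(\sigma+1)}$. Taking $\mu=\mu_*$ completes the proof. $\square$

### B. Proof of Theorem 5

Put $\mu=\cos(2\pi/g)>0$ and $\psi_j=\sin(2\pi(j+1)/g)$. This sequence is well defined on the ring and vanishes on $S$. It satisfies

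$$\psi_{j-1}+\psi_{j+1}=2\mu\psi_j,\qquad \sum_j\psi_j=0,\qquad \sum_j\psi_j^2=N/2 .$$

Define $\phi=\sum_j\psi_j(q_j-q_j^*)$ and $\omega=\sum_j\psi_ju_j$. The second difference of $q^*$ vanishes outside $S$, so (3) also holds with $q-q^*$ in place of $q$. Multiply it by $\Delta t\,\psi_j$ and sum around the ring. The vertex robots' own updates carry weight zero, and we obtain

$$\phi(k+1)=\phi(k)+\omega(k),\qquad \omega(k+1)=\delta(\mu-1)\phi(k)+\mu\,\omega(k+1-\sigma).$$

This system is autonomous, with characteristic polynomial (13). As in Appendix A, it has a root $z$ with $|z|\ge\mu^{1/(\sigma+1)}$.

Identify the plane with $\mathbb C$. Choose $q_j(0)=q_j^*+\psi_j$, and $u_j(k)=(z-1)z^k\psi_j$ for $1-\sigma\le k\le0$. Then $\phi(k)=z^kN/2$ for all $k\ge0$. Because $\sum_j\psi_j=0$, we also have $|\phi(k)|\le NE(k)$. Thus $E(k)\ge|z|^k/2$. $\square$

### C. Proof of Theorem 6

(a) Let $h=\lfloor N/2\rfloor$. The position of a robot at time $k$ depends only on initial data within ring distance $k$. Since $2k<h$, these neighborhoods of robots $0$ and $h$ are disjoint.

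Compare two runs from rest. The first starts at $q^*$. The second starts at $q^*$ with the neighborhood of $h$ translated by a unit vector $w$. At time $k$, robot $0$ has the same position in both runs, and the two positions of robot $h$ differ by $w$. In each run, $q_h-q_0$ is within twice the shape error of $q_h^*-q_0^*$. The two shape errors therefore sum to at least $1/2$.

(b) Omit the stationary robot from the state. Each follower has four scalar states and contributes $2$ to the trace of the closed-loop matrix. The further robots contribute a fixed number $\kappa$ of states and a fixed amount $\tau$ to the trace. The spectral radius is at least the mean of the eigenvalues, which is

$$\frac{2F+\tau}{4F+\kappa}=\frac12-O(1/F).\qquad\square$$

### D. Proof of Remark 2

The closed loop is block triangular over the chains. For a chain of size $d$, the diagonal block is

$$\tilde q(k+1)=\tilde q(k)+u(k),\qquad u(k+1)=(I-M)u(k)-\delta W\tilde q(k).$$

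Here $M$ is the $d\times d$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $-1/2$. The matrix $W$ equals $M$ except that its last diagonal entry is $1/2$. These matrices satisfy $0\prec W\preceq M\prec2I$.

Let $z$ be an eigenvalue. The position part $f$ of its eigenvector is nonzero, because $u=(z-1)f$. Normalize it by $f^*f=1$, and put $\gamma=f^*Mf$ and $\kappa=f^*Wf$. Then $0<\kappa\le\gamma<2$, and $z$ is a root of

$$\chi(z)=(z-1)^2+\gamma(z-1)+\delta\kappa .$$

For $0<\delta<1$, we have $\chi(1)=\delta\kappa>0$, $\chi(-1)=4-2\gamma+\delta\kappa>0$ and $a_0=1-\gamma+\delta\kappa<1$. Hence $|z|<1$. $\square$
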